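# A Column-by-Column Analysis of Action-Conditional Self-Predictive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive learning trains a state representation by predicting its own future values. For the action-conditional version (BYOL-AC), the main theorem of Khetarpal et al. (2024) says that any maximizer of a trace objective is a critical point of the learning ODE and spans the top eigenvectors of the mean squared transition matrix. We give a short, self-contained proof. In a suitable basis of the representation, the $j$-th column contributes at most the $j$-th eigenvalue. Equality forces that column to be an eigenvector and the latent predictions to be unbiased, which gives both conclusions. The proof needs no trace inequality, no formula for the optimal predictors, and no eigenvalue gap. It covers every maximizer, and it also yields the companion theorems for BYOL-$\Pi$ and BYOL-VAR.

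## 1 Introduction

Which features does an agent learn by predicting its own latent future? Tang et al. (2023) studied this question through an ODE in which one linear predictor serves a fixed policy [BYOL-$\Pi$]. Khetarpal et al. (2024) gave each action its own predictor [BYOL-AC], and also considered the difference of the two losses [BYOL-VAR]. Their main result, Theorem 2 of that paper, describes the best BYOL-AC representations in terms of the per-action transition matrices $T_a$.

The original proof has four stages:

1. Solve for the optimal predictors by matrix calculus, and derive a closed form of the ODE.
2. Bound the trace objective using a projection and von Neumann's trace inequality.
3. Substitute the top eigenvectors into the objective, and check by block multiplication that they attain the bound.
4. Substitute them into the ODE, and check by a second block multiplication that it vanishes.

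This shows that the top common eigenvectors give a maximizer, and that this maximizer is critical. The theorem concerns *any* maximizer, which further requires an analysis of equality in stage 2.

In this work, we replace these stages by a one-line estimate for a single column (Eq. 3). We keep the projection step and combine it with a classical choice of basis, after which the only inequality left is that an average is at most its largest term. The equality cases can then be read off. They say that a maximizer spans top eigenvectors and that its span is invariant under every $T_a$ (Lemma 1). Invariance makes the prediction error conditionally mean zero, so the expected update vanishes (Lemma 2). The main theorem follows at once (Theorem 1).

We then recover the BYOL-VAR theorem (Theorem 2) and the model-based and model-free readings of all three objectives (Theorem 3).

## 2 Preliminaries

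**Reinforcement Learning.** The MDP has $n$ states, written as one-hot vectors, and finitely many actions. Action $a$ has transition matrix $T_a$, and the policy $\pi$ induces the transition matrix $T^\pi$. A sample consists of a state $x\sim d_X$, an action $a\sim\pi(\cdot\mid x)$ and a next state $y$, so that $\mathbb E[y\mid x,a]=T_a^\top x$. We write $\mathbb E_a$ for the uniform average over actions, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

**Representation Learning.** A representation is a matrix $\Phi\in\mathbb R^{n\times k}$, with $1\le k\le n$, and $V$ denotes its column space. We call $\Phi$ *orthonormal* if $\Phi^\top\Phi=I$. Let $S$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. By *top-$k$ eigenvectors* of $S$ we mean orthonormal vectors $v_1,\dots,v_k$ with $Sv_j=\lambda_jv_j$. Their span is unique unless $\lambda_k=\lambda_{k+1}$. Earlier work is discussed in Appendix A.

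### 2.1 The Action-Conditional ODE

With a predictor $P_a\in\mathbb R^{k\times k}$ for each action, and $\operatorname{sg}$ denoting stop-gradient, the BYOL-AC loss and ODE are

$$
L(\Phi,(P_a))=\mathbb E\,\big\|P_a^\top\Phi^\top x-\operatorname{sg}(\Phi^\top y)\big\|^2,\qquad (P_a^*)\in\arg\min_{(P_a)}L,\qquad \dot\Phi=-\nabla_\Phi L\,\big|_{P_a=P_a^*}. \tag{1}
$$

A *critical point* is a representation at which $\dot\Phi=0$. We use the six assumptions of Khetarpal et al. (2024).

**Assumption 1 (Orthogonal Initialization).** The initial representation is orthonormal.

**Assumption 2 (Uniform State Distribution).** Each state has probability $1/n$ under $d_X$.

**Assumption 3 (Symmetric Dynamics).** $(T^\pi)^\top=T^\pi$.

**Assumption 4 (Uniform Policy).** In each state, $\pi$ gives all actions equal probability.

**Assumption 5 (Symmetric Per-action Dynamics).** $T_a^\top=T_a$ for every $a$.

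**Assumption 6 (Common Eigenvectors).** One orthogonal matrix $Q$ diagonalizes every $T_a$.

For a family $B=(B_a)$ of symmetric matrices, define the trace objective

$$
f_B(\Phi)=\mathbb E_a\operatorname{Tr}\big(\Phi^\top B_a\Phi\,\Phi^\top B_a\Phi\big)=\mathbb E_a\|\Phi^\top B_a\Phi\|^2. \tag{2}
$$

The choice $B_a=T_a$ gives $f_{\text{BYOL-AC}}$, and $B_a=T^\pi$ gives $f_{\text{BYOL-}\Pi}$. As in the original paper, trace objectives are maximized over orthonormal $\Phi$.

## 3 Understanding the Maximizers of BYOL-AC

We first describe the maximizers, and then give a condition under which the ODE is at rest. Complete proofs are in Appendix C.

**Lemma 1 (Maximizers).** *Let the symmetric matrices $B_a$ have a common orthonormal eigenbasis, and put $S=\mathbb E_aB_a^2$. An orthonormal $\Phi$ maximizes $f_B$ if and only if $V$ is spanned by top-$k$ eigenvectors of $S$ and $B_aV\subseteq V$ for all $a$.*

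The idea is to choose an orthonormal basis of $V$ whose $j$-th vector $v_j$ is orthogonal to the first $j-1$ eigenvectors of $S$. The contribution of $v_j$ to the objective then satisfies

$$
\mathbb E_a\|\Phi^\top B_av_j\|^2\;\le\;\mathbb E_a\|B_av_j\|^2\;=\;v_j^\top Sv_j\;\le\;\lambda_j. \tag{3}
$$

Equality on the left gives invariance, and equality on the right makes $v_j$ an eigenvector.

**Lemma 2 (Invariant Representations Are Critical).** *If $T_aV\subseteq V$ for all $a$, then $\Phi$ is a critical point of Eq. 1.*

Together, the two lemmas give the main theorem.

**Theorem 1 (BYOL-AC ODE; Khetarpal et al., 2024, Theorem 2).** *Under Assumptions 1–6, every maximizer of $f_{\text{BYOL-AC}}$ is a critical point of Eq. 1, and its column space is spanned by top-$k$ eigenvectors of $\mathbb E_aT_a^2$.*

BYOL-$\Pi$ is Eq. 1 with one predictor $P$ shared by all actions. Equivalently, it is BYOL-AC for a single action with transition matrix $T^\pi$. For one symmetric matrix, Assumption 6 is the spectral theorem. Theorem 1 therefore includes the BYOL-$\Pi$ theorem, under Assumptions 1–3 and with $(T^\pi)^2$ in place of $\mathbb E_aT_a^2$.

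> **Key Insight.** The two conclusions of the theorem come from the two equality cases of Eq. 3.

## 4 The Variance-Like Objective

The BYOL-VAR loss is the BYOL-AC loss minus the BYOL-$\Pi$ loss, with each predictor fitted to its own loss. Its update $\dot\Phi$ is thus the difference of the two updates, and its trace objective is $f_{\text{BYOL-VAR}}=f_{\text{BYOL-AC}}-f_{\text{BYOL-}\Pi}$. Here we apply Lemma 1 to the centered matrices $T_a-T^\pi$.

**Theorem 2 (BYOL-VAR ODE; Khetarpal et al., 2024, Theorem 3).** *Under Assumptions 1–6, every maximizer of $f_{\text{BYOL-VAR}}$ is a critical point of the BYOL-VAR ODE, and its column space is spanned by top-$k$ eigenvectors of $\mathbb E_aT_a^2-(T^\pi)^2$.*

## 5 The Model-Based and Model-Free Views

The trace objectives also measure how well $\Phi$ fits transition matrices and one-step value functions. Both readings come from one identity. Let $R$ be a random reward vector with $\mathbb E[RR^\top]=I/n$.

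**Theorem 3 (Unifying Views; Khetarpal et al., 2024, Theorems 4 and 5).** *For symmetric $B_a$ and orthonormal $\Phi$,*

$$
\begin{aligned}
\mathbb E_a\|B_a\|^2-f_B(\Phi)
&=\mathbb E_a\min_P\|B_a-\Phi P\Phi^\top\|^2\\
&=n\,\mathbb E_a\mathbb E_R\min_{\theta,\omega}\Big(\|B_aR-\Phi\theta\|^2+\|B_a\Phi\Phi^\top R-\Phi\omega\|^2\Big).
\end{aligned}
$$

Taking $B_a=T^\pi$, $T_a$ and $T_a-T^\pi$ gives the statements for BYOL-$\Pi$, BYOL-AC and BYOL-VAR. The original model-based statement omits the square on the Frobenius norm, but its proof uses the squared norm, as we do.

## 6 Discussion

**In summary,** the main theorem follows from a dimension count, the estimate in Eq. 3, and the fact that a conditional mean minimizes squared error. The **key takeaway** is that an optimal representation is closed under the dynamics of every action, which is why learning stops there. Like the original theorem, the result concerns maximizers and does not assert that the ODE reaches one. **Future work** could describe the maximizers when no top-$k$ eigenspace is invariant under all actions.

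## References

- M. Bagatella, M. Pirotta, A. Touati, A. Lazaric and A. Tirinzoni (2025). TD-JEPA: Latent-predictive representations for zero-shot reinforcement learning. arXiv:2510.00739.
- A. Blum, J. Hopcroft and R. Kannan (2020). *Foundations of Data Science*. Cambridge University Press.
- K. Fan (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Nat. Acad. Sci. USA* 35, 652–655.
- K. Khetarpal, Z. D. Guo, B. Avila Pires, Y. Tang, C. Lyle, M. Rowland, N. Heess, D. Borsa, A. Guez and W. Dabney (2024). A unifying framework for action-conditional self-predictive reinforcement learning. arXiv:2406.02035.
- T. Ni et al. (2024). Bridging state and history representations: Understanding self-predictive RL. *ICLR*. arXiv:2401.08898.
- R. Parr, L. Li, G. Taylor, C. Painter-Wakefield and M. Littman (2008). An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. *ICML*.
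- Y. Tang et al. (2023). Understanding self-predictive learning for reinforcement learning. *ICML*. arXiv:2212.03319.
- C. Voelcker, T. Kastner, I. Gilitschenski and A. Farahmand (2024). When does self-prediction help? Understanding auxiliary tasks in reinforcement learning. arXiv:2406.17718.
- H. Wang, A. Banerjee and D. Boley (2011). Common component analysis for multiple covariance matrices. *KDD*.

# Appendix

## A Related Work

**Self-Predictive Learning Dynamics.** The closest work is Khetarpal et al. (2024), which builds on Tang et al. (2023). The three theorems are due to Khetarpal et al., as is the reduction of BYOL-VAR to centered matrices. The left inequality of Eq. 3, summed over $j$, is also the first step of their upper bound. Bagatella et al. (2025) generalize the model-based view by matching the gradients of latent prediction losses with those of low-rank approximation losses.

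**Invariant Features.** Parr et al. (2008) observed that features spanning an invariant subspace have an exact linear model in expectation. For one transition matrix, Tang et al. (2023) show that spans of eigenvectors are critical, and Voelcker et al. (2024, Proposition 1) state this for invariant subspaces. Ni et al. (2024) connect exact prediction of the expected next latent with stationarity under stop-gradients. Lemma 2 is this known principle in the form needed here.

**Extremal Subspaces.** Choosing a vector orthogonal to the leading eigenvectors by counting dimensions is the classical device behind the Courant–Fischer theorem. It gives a standard proof of the maximum principle of Fan (1949), and appears in the treatment of best-fit subspaces by Blum et al. (2020, Chapter 3). Wang et al. (2011) study the objective in Eq. 2 for covariance matrices. Our contribution is to apply this device directly to the BYOL objective, so that the bound, the description of all maximizers and their criticality come from one estimate. None of the cited results is assumed in our proofs.

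## B Additional Intuition on the Statement

**On ties.** When $\lambda_k=\lambda_{k+1}$, the theorem must allow a choice of top-$k$ eigenvectors. For example, if every $T_a=I$, then every orthonormal $\Phi$ is a maximizer. The eigenvectors can always be chosen as columns of some $Q$ satisfying Assumption 6. Indeed, $V$ and $V^\perp$ are invariant under the commuting symmetric matrices $T_a$, so each has a common orthonormal eigenbasis.

**On invariance.** With ties, spanning top-$k$ eigenvectors is not enough to be a maximizer. Take $k=1$ and one action that swaps two states. Then $S=I$, so every unit vector is a top eigenvector, but the objective at $(\cos t,\sin t)^\top$ is $\sin^2 2t$. Only the two invariant lines attain the maximum.

**On common eigenvectors.** Lemma 1 uses a common eigenbasis only to ensure that some top-$k$ eigenspace of $S$ is invariant under every $B_a$. In Theorem 1, this weaker condition can replace Assumption 6.

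## C Proofs

### C.1 Proofs of Section 3: BYOL-AC

**Proof of Lemma 1 (Maximizers).** Order the common eigenbasis $q_1,\dots,q_n$ so that $Sq_i=\lambda_iq_i$ with $\lambda_1\ge\dots\ge\lambda_n$. Any orthonormal basis $[v_1\cdots v_k]$ of $V$ equals $\Phi C$ for an orthogonal $C$. Multiplication by $C$ preserves the Frobenius norm, so

$$
f_B(\Phi)=\sum_{j=1}^k\mathbb E_a\|\Phi^\top B_av_j\|^2. \tag{4}
$$

For $j=k,k-1,\dots,1$ in turn, choose a unit vector $v_j\in V$ orthogonal to $q_1,\dots,q_{j-1},v_{j+1},\dots,v_k$. This is possible because it imposes only $k-1$ linear conditions on a $k$-dimensional space. In the resulting orthonormal basis,

$$
\mathbb E_a\|\Phi^\top B_av_j\|^2\;\le\;\mathbb E_a\|B_av_j\|^2\;=\;v_j^\top Sv_j\;=\;\sum_{i\ge j}\lambda_i\,(q_i^\top v_j)^2\;\le\;\lambda_j .
$$

The first inequality holds because $\|\Phi^\top u\|$ is the length of the projection of $u$ onto $V$. It is tight exactly when $B_av_j\in V$ for all $a$. The second holds because the weights $(q_i^\top v_j)^2$ sum to one. It is tight exactly when all the weight lies on eigenvalues equal to $\lambda_j$, that is, when $Sv_j=\lambda_jv_j$.

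Hence $f_B(\Phi)\le\lambda_1+\dots+\lambda_k$, and equality forces $V$ to be invariant and spanned by top-$k$ eigenvectors. Conversely, if $V$ has these two properties, then in a basis of top-$k$ eigenvectors the $j$-th term of Eq. 4 is $v_j^\top Sv_j=\lambda_j$. The span of $q_1,\dots,q_k$ has both properties, so the bound is the maximum. $\square$

**Proof of Lemma 2 (Invariant Representations Are Critical).** By invariance, $T_a\Phi=\Phi M_a$ for some matrices $M_a$. Therefore

$$
\mathbb E[\Phi^\top y\mid x,a]=\Phi^\top T_a^\top x=M_a^\top\Phi^\top x .
$$

The conditional mean of the target is thus one of the available predictions. It is the almost surely unique minimizer of squared error, so every optimal predictor reproduces it. The error $e=P_a^{*\top}\Phi^\top x-\Phi^\top y$ then satisfies $\mathbb E[e\mid x,a]=0$. The chain rule in Eq. 1 gives

$$
\dot\Phi=-2\,\mathbb E\big[x\,e^\top P_a^{*\top}\big], \tag{5}
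$$

which vanishes on conditioning on $(x,a)$. $\square$

**Proof of Theorem 1 (BYOL-AC ODE).** By Lemma 1 with $B_a=T_a$, the column space of any maximizer is spanned by top-$k$ eigenvectors of $\mathbb E_aT_a^2$ and is invariant under every $T_a$. By Lemma 2, the maximizer is a critical point. $\square$

### C.2 Proofs of Section 4: BYOL-VAR

**Proof of Theorem 2 (BYOL-VAR ODE).** Put $B_a=T_a-T^\pi$. Since $T^\pi=\mathbb E_aT_a$, the matrix $Q$ diagonalizes every $B_a$, and expanding the squares gives

$$
f_B=f_{\text{BYOL-VAR}},\qquad \mathbb E_aB_a^2=\mathbb E_aT_a^2-(T^\pi)^2 .
$$

For a maximizer $\Phi$, Lemma 1 gives the eigenvector claim and $(T_a-T^\pi)V\subseteq V$. Consequently, for every $a$,

$$
(I-\Phi\Phi^\top)T_a\Phi=(I-\Phi\Phi^\top)T^\pi\Phi=:W .
$$

With uniform states, the loss given action $a$ is $n^{-1}\|\Phi P_a-T_a\Phi\|^2$ plus a term independent of $P_a$. So $P_a^*=\Phi^\top T_a\Phi$, and likewise $P^*=\Phi^\top T^\pi\Phi=\mathbb E_aP_a^*$. The BYOL-AC error given $(x,a)$ and the BYOL-$\Pi$ error given $x$ therefore have the same mean, $-W^\top x$. Eq. 5 does not depend on invariance, so it applies to both losses. Using $\mathbb E[xx^\top]=I/n$ and subtracting,

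$$
\dot\Phi=\frac2n\,W\big(\mathbb E_aP_a^*-P^*\big)^\top=0. \qquad\square
$$

### C.3 Proofs of Section 5: Unifying Views

**Proof of Theorem 3 (Unifying Views).** Fix $a$. Extend the columns of $\Phi$ to an orthonormal basis of $\mathbb R^n$. In this basis,

$$
\Phi=\begin{pmatrix}I\\0\end{pmatrix},\qquad B_a=\begin{pmatrix}X&Y^\top\\Y&Z\end{pmatrix},
$$

and still $\mathbb E[RR^\top]=I/n$. Action $a$ contributes $2\|Y\|^2+\|Z\|^2$ to each of the three expressions:

- In the first, $\Phi^\top B_a\Phi=X$.
- In the second, $P$ affects only the upper left block, and the best choice is $P=X$.
- In the third, $\theta$ and $\omega$ cancel the first $k$ coordinates, leaving $\|(Y\;\,Z)R\|^2+\|(Y\;\,0)R\|^2$. The claim follows from $n\,\mathbb E\|MR\|^2=\|M\|^2$.

Averaging over $a$ completes the proof. $\square$
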